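# An Averaging Proof of Convergence of the Complex Moment/Sum-of-Squares Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Josz and Molzahn showed that, under a sphere constraint, the minimum of a complex polynomial optimization problem is the limit of a hierarchy of Hermitian semidefinite relaxations. Their proof rests on the Positivstellensatz of D'Angelo and Putinar. We give a short proof of both results from first principles. Compactness provides a matrix inequality at each point of the sphere, and averaging these inequalities produces the certificate. The argument also yields an explicit error bound. We further shorten the solution of the associated truncated moment problem.

**Key words.** Complex polynomial optimization, Hermitian sums of squares, Positivstellensatz, Lasserre hierarchy, truncated moment problem.

## 1. Introduction

Polynomial optimization over the complex numbers models oscillatory systems such as alternating-current power networks. Josz and Molzahn [11] adapted Lasserre's hierarchy [13] to this setting by allowing only squared moduli of holomorphic polynomials as multipliers. This makes the semidefinite programs smaller. Their main result [11, Corollary 3.4] is that the bounds still converge to the global minimum when one constraint is a sphere. The difficulty lies in the Positivstellensatz that they quote from D'Angelo and Putinar [7], so a simpler proof of convergence has to include a proof of that theorem.

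The case with no constraint besides the sphere goes back to Quillen [17] in 1968 and to Catlin and D'Angelo [5]. Three routes lead to the general case. The operator-theoretic one [7] uses a separation theorem, the subnormality of spherical isometries [1], and the spectral theorem. The algebraic one, due to Putinar and Scheiderer [16], is the shortest we know. It applies the Archimedean Positivstellensatz for modules over semirings, which is in turn proved by separation and the Krein–Milman theorem [4], or by reduction to quadratic modules [20]. Finally, one may eliminate the constraints with polynomial multipliers, as Schweighofer [21] and Averkov [2] do in the real case, and then invoke Quillen's theorem. The kernel method for results of Quillen's type inverts an integral operator and estimates its inverse [9, 14, 18].

The proof below needs none of these tools. It uses the compactness of spheres, the diagonalization of Hermitian matrices, and the unitary invariance of surface measure. Its ingredients have precedents. The penalty lemma is the argument behind Finsler's lemma [10] and also appears in [2]. The averaging step is a dual form of the coherent-state proof of the quantum de Finetti theorem by Christandl, König, Mitchison, and Renner [6]. Doherty and Wehner [8] applied de Finetti theorems to sums of squares on the sphere, and constrained de Finetti hierarchies are studied in [3, 15]. What we add is to average pointwise *matrix* certificates that already contain the multipliers of the constraints. We have not found this proof in the literature.

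The contributions are:

1. a self-contained proof of the Positivstellensatz (Theorem 3.3), with integral formulas for the multipliers, and hence of global convergence (Corollary 3.4);
2. an error bound at each relaxation order, obtained by the same argument (Proposition 3.5);
3. a shorter proof of the solution [11, Theorem 3.8] of the truncated moment problem (Theorem 3.6), which is independent of the first two items.

Section 2 explains the idea, Section 3 contains the statements and proofs, and Section 4 closes with a question. The convergence proof is Section 3.2.

## 2. Motivation

A real-valued complex polynomial can be written $f(z)=v(z)^HFv(z)$, where $v(z)$ is a vector of monomials and $F$ is Hermitian. With suitable weights, $v(z)$ has norm one on the unit sphere. The inequality $f(a)>0$ at a point $a$ of the sphere says that $F$ is positive in the direction $v(a)$. Adding a large multiple of the projector $I-v(a)v(a)^H$ then makes $F$ positive definite. Each point $a$ thus provides a certificate for $f$, up to an error proportional to $1-|v(a)^Hv(z)|^2$.

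This error vanishes at $z=a$. We therefore average over $a$ with the weight $|1+a^Hz|^{2N}$, which concentrates at $a=z$. The weight is a squared modulus, so it preserves certificates. By symmetry, the averaged error is a small *constant* on the sphere, so it needs no certificate of its own.

## 3. Complex Moment/Sum-of-Squares Hierarchy

### 3.1. Moment and Sum-of-Squares Relaxations

We mostly follow the notation of [11]. Let $\mathbb C_d[z]$ be the space of holomorphic polynomials of degree at most $d$ in $z\in\mathbb C^n$. Let $\mathbb R_d[\bar z,z]$ be the space of polynomials $\sum_{|\alpha|,|\beta|\le d}\varphi_{\alpha,\beta}\bar z^\alpha z^\beta$ whose coefficient matrix $(\varphi_{\alpha,\beta})$ is Hermitian, that is, the real-valued ones. Let $\Sigma_d[z]$ be the cone of finite sums of terms $|p|^2$ with $p\in\mathbb C_d[z]$.

A polynomial lies in $\Sigma_d[z]$ exactly when its coefficient matrix is positive semidefinite. Hence the integral of a bounded measurable family in $\Sigma_d[z]$ against a probability measure lies in $\Sigma_d[z]$, and $\mathbb R_d[\bar z,z]=\Sigma_d[z]-\Sigma_d[z]$. Also, $\Sigma_d[z]\,\Sigma_{d'}[z]\subset\Sigma_{d+d'}[z]$.

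Given real-valued polynomials $f,g_1,\dots,g_m$, consider

$$
f^{\rm opt}:=\inf_{z\in K}f(z),\qquad K:=\{z\in\mathbb C^n \mid g_1(z)\ge0,\dots,g_m(z)\ge0\},
$$

with $f^{\rm opt}=+\infty$ if $K$ is empty. Put $g_0:=1$. Let $k_i$ be the least integer with $g_i\in\mathbb R_{k_i}[\bar z,z]$, and let $k$ be the least integer such that $\mathbb R_k[\bar z,z]$ contains $f$ and all the $g_i$.

A Hermitian matrix $y=(y_{\alpha,\beta})_{|\alpha|,|\beta|\le d}$ defines a linear functional by $L_y(\bar z^\alpha z^\beta):=y_{\alpha,\beta}$. Write $M_t(\varphi y):=\big(L_y(\varphi\,\bar z^\alpha z^\beta)\big)_{|\alpha|,|\beta|\le t}$. For $d\ge k$, set $Q_d:=\sum_{i=0}^m\Sigma_{d-k_i}[z]\,g_i$. The relaxations of order $d$ are

$$
\boxed{\begin{aligned}
\rho_d&:=\inf\{L_y(f)\mid y_{0,0}=1,\ M_{d-k_i}(g_iy)\succcurlyeq0\ \text{ for } i=0,\dots,m\},\\
\rho_d^*&:=\sup\{\lambda\in\mathbb R\mid f-\lambda\in Q_d\}.
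\end{aligned}}
$$

If $y$ is feasible, then $L_y$ is nonnegative on $Q_d$. Each $z\in K$ gives the feasible point $y_{\alpha,\beta}=\bar z^\alpha z^\beta$. Therefore

$$
\rho_d^*\le\rho_d\le f^{\rm opt}. \tag{3.1}
$$

### 3.2. Proof of Convergence

The **sphere assumption** is that $s$ and $-s$ are among the $g_i$, where $s(z):=R^2-\|z\|^2$ and $R>0$. When $K$ lies in a known ball, it can be arranged by adding a slack variable [11]. Let $S:=\{z\mid s(z)=0\}$. We first record two standard facts.

**Lemma 3.1.** *Let $\varphi$ and $\psi\ge0$ be continuous real functions on a compact space, with $\varphi>0$ wherever $\psi=0$. Then $\varphi+t\psi>0$ everywhere for some $t>0$.*

*Proof.* The open sets $\{\varphi+t\psi>0\}$ increase with $t$ and cover the space. ∎

**Lemma 3.2.** *Under the sphere assumption, if $d\ge k$ and $h\in\mathbb R_d[\bar z,z]$ vanishes on $S$, then $h\in Q_d$.*

*Proof.* In real coordinates $x_1,\dots,x_{2n}$, divide by $s$ with respect to $x_1$. This gives $h=bs+A+Bx_1$, where $A$ and $B$ are polynomials in $x'=(x_2,\dots,x_{2n})$. Whenever $\|x'\|<R$, the remainder vanishes at two values of $x_1$, so $A=B=0$. Comparing degrees in $z$ and in $\bar z$ gives $b\in\mathbb R_{d-1}[\bar z,z]$. Thus $b=\sigma-\sigma'$ with $\sigma,\sigma'\in\Sigma_{d-1}[z]$, and $h=\sigma s+\sigma'(-s)$. ∎

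**Theorem 3.3** (D'Angelo and Putinar [7]). *Under the sphere assumption, if $f>0$ on $K$, then $f\in Q_d$ for some $d$.*

*Proof.* Rescale $z$ so that $R=1$. By the multinomial theorem, there are weights $c_\alpha>0$ such that $v(z):=(c_\alpha z^\alpha)_{|\alpha|\le k}$ satisfies

$$
v(a)^Hv(z)=\Big(\frac{1+a^Hz}{2}\Big)^k .
$$

In particular, $\|v(z)\|=1$ on $S$. Write $f=v^HFv$ and $g_i=v^HG_iv$ with $F$ and $G_i$ Hermitian. Put $\kappa_a(z):=|1+a^Hz|^2/4$, so that $\kappa_a\in\Sigma_1[z]$.

*A certificate at each point.* Apply Lemma 3.1 on $S$ to $\varphi=f$ and $\psi=\sum_{i=1}^m\max(0,-g_i)^2$. The continuous functions $\ell_i:=t\max(0,-g_i)\ge0$ then satisfy $f-\sum_{i=1}^m\ell_ig_i>0$ on $S$.

Set $P(a):=F-\sum_{i=1}^m\ell_i(a)G_i$. Apply Lemma 3.1 again, on the pairs $(a,x)$ with $a\in S$ and $x$ a unit vector, to

$$
\varphi(a,x)=x^HP(a)x,\qquad \psi(a,x)=1-|v(a)^Hx|^2 .
$$

The hypothesis holds: where $\psi=0$, the vector $x$ is a unimodular multiple of $v(a)$, so $\varphi=f(a)-\sum_i\ell_i(a)g_i(a)>0$. Hence $\varphi+\tau\psi$ has a positive minimum for some $\tau>0$. For $\theta\in(0,1)$ close enough to $1$, it follows that

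$$
W(a):=P(a)+\tau\big(\theta^kI-v(a)v(a)^H\big)\succcurlyeq0\qquad\text{for all }a\in S .
$$

Thus $q_a:=v^HW(a)v$ belongs to $\Sigma_k[z]$, and

$$
f=\tau(\kappa_a^k-\theta^k)+q_a+\sum_{i=1}^m\ell_i(a)\,g_i\qquad\text{on }S. \tag{3.2}
$$

*Averaging.* Let $da$ be the normalized surface measure on $S$. By unitary invariance, $Z_N:=\int_S\kappa_a(z)^N\,da>0$ does not depend on $z\in S$. Multiply (3.2) by $\kappa_a^N$ and integrate over $a$. On $S$, this gives

$$
\boxed{Z_N\,f=\tau\,(Z_{N+k}-\theta^kZ_N)+\int_S\kappa_a^Nq_a\,da+\sum_{i=1}^m\Big(\int_S\ell_i(a)\,\kappa_a^N\,da\Big)g_i .} \tag{3.3}
$$

The first integral lies in $\Sigma_{N+k}[z]$ and the others lie in $\Sigma_N[z]$. As for the constant term, fix $z\in S$ and write

$$
\theta^{-N}(Z_{N+k}-\theta^kZ_N)=\int_S\big(\kappa_a(z)/\theta\big)^N\big(\kappa_a(z)^k-\theta^k\big)\,da .
$$

The integrand is at least $-1$. It tends to $+\infty$ uniformly near $a=z$, because $\kappa_z(z)=1>\theta$. So the constant term is positive for large $N$, and the right side of (3.3) then belongs to $Q_{N+k}$. The two sides agree on $S$, so Lemma 3.2 gives $f\in Q_{N+k}$. ∎

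**Corollary 3.4** (Josz and Molzahn [11]). *Under the sphere assumption, $\rho_d^*\to f^{\rm opt}$ and $\rho_d\to f^{\rm opt}$.*

*Proof.* For each real $\lambda<f^{\rm opt}$, Theorem 3.3 gives $f-\lambda\in Q_d$ for all large $d$, since the cones $Q_d$ increase. Now use (3.1). ∎

*Remark 3.1.* The weaker assumption of [16], recalled in [11], reduces to the sphere. It asks for an identity
$$\sum_jb_jh_j=\|z\|^2+\sum_l|p_l|^2+c,$$
where the $h_j$ are equality constraints, the $b_j$ are real-valued polynomials, the $p_l$ are holomorphic polynomials, and $c\in\mathbb R$. Appending a constant to the list $(p_l)$, we may assume $c<0$. Introduce variables $w_l$ with the constraints $\|z\|^2+\|w\|^2=-c$ and $-\sum_l|w_l-p_l(z)|^2\ge0$. Apply Theorem 3.3 and substitute $w_l=p_l(z)$. The second new constraint becomes zero, and the first becomes a combination of the $h_j$ with real-valued polynomial coefficients. Writing these coefficients as differences of sums of squared moduli gives $f\in Q_d$ for some $d$.

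### 3.3. Rate of Convergence

Replacing compactness by an inequality makes the proof quantitative. Keep $R=1$ and the notation of the proof of Theorem 3.3. For $t\ge0$, define

$$
f_t:=\min_S\Big(f+t\sum_{i=1}^m\max(0,-g_i)\Big),\qquad B_t:=\|F\|+t\sum_{i=1}^m\|G_i\|,
$$

where matrices carry the operator norm. By Lemma 3.1, $f_t$ increases to $f^{\rm opt}$ as $t\to\infty$.

**Proposition 3.5.** *Under the sphere assumption with $R=1$, for all $t\ge0$ and $d\ge k$,*

$$
\rho_d^*\ \ge\ f_t-2B_t\sqrt{\frac{kn}{d-k+n}} .
$$

*Proof.* Take $\ell_i(a):=t$ if $g_i(a)<0$, and $\ell_i(a):=0$ otherwise. Then $\|P(a)\|\le B_t$ and $v(a)^HP(a)v(a)\ge f_t$.

For a unit vector $x$, put $\psi=1-|v(a)^Hx|^2$. The matrix $xx^H-v(a)v(a)^H$ has rank at most two and trace zero, and its square has trace $2\psi$. Its trace norm is therefore $2\sqrt\psi$. For every $\delta>0$,

$$
x^HP(a)x\ge f_t-2B_t\sqrt\psi\ge f_t-B_t(\delta+\psi/\delta).
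$$

In other words, $P(a)-(f_t-B_t\delta)I+(B_t/\delta)\big(I-v(a)v(a)^H\big)\succcurlyeq0$. Use this matrix in place of $W(a)$, average with $N=d-k$, and apply Lemma 3.2. The result is

$$
f-f_t+B_t\delta+\frac{B_t}{\delta}\Big(1-\frac{Z_d}{Z_{d-k}}\Big)\in Q_d .
$$

Choose $\delta^2=kn/(d-k+n)$. Appendix A shows that $1-Z_d/Z_{d-k}\le\delta^2$, which proves the bound. ∎

In particular, if $f_t=f^{\rm opt}$ for some $t$, then the error of the hierarchy is $O(d^{-1/2})$.

### 3.4. Truncated Moment Problem

The next theorem is used in [11] to extract global minimizers. We keep the shift operators of the original proof, but replace its operator calculus, Schur complement, and trace argument by one application of the Cauchy–Schwarz inequality. This is a joint version of the classical fact that eigenspaces of hyponormal operators are reducing [22]. Wang [23] uses the same inequality to show that the shifts are well defined, and Wang and Magron [24] simplify the hyponormality hypothesis.

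Let $d_K:=\max_ik_i$. The sphere assumption is not needed here.

**Theorem 3.6** (Josz and Molzahn [11]). *Assume that the $g_i$ include either $R^2-\|z\|^2$ or all of $R_j^2-|z_j|^2$, $j=1,\dots,n$, where the radii are nonnegative. Let $y=(y_{\alpha,\beta})_{|\alpha|,|\beta|\le d}$ be Hermitian with $d\ge d_K$. Put $e:=d-d_K$ and $r:=\operatorname{rank}M_e(y)$. There is a positive $r$-atomic measure $\mu$ on $K$ with $y_{\alpha,\beta}=\int\bar z^\alpha z^\beta d\mu$ for all $|\alpha|,|\beta|\le d$ if and only if:*

1. *$M_{d-k_i}(g_iy)\succcurlyeq0$ for $i=0,\dots,m$;*
2. *$\operatorname{rank}M_d(y)=r$;*
3. *for all $1\le i<j\le n$,*

$$
\begin{pmatrix}
M_e(y)&M_e(\bar z_iy)&M_e(\bar z_jy)\\
M_e(z_iy)&M_e(|z_i|^2y)&M_e(\bar z_jz_iy)\\
M_e(z_jy)&M_e(\bar z_iz_jy)&M_e(|z_j|^2y)
\end{pmatrix}\succcurlyeq0 .
$$

*For $n=1$, Point 3 is imposed on the upper left $2\times2$ block. Moreover, exactly $r-\operatorname{rank}M_e(g_iy)$ atoms of $\mu$ are zeros of $g_i$.*

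*Proof.* Point 3 says that $L_y(|\phi|^2)\ge0$ for all $\phi\in\mathbb C_e[z]+\bar z_i\mathbb C_e[z]+\bar z_j\mathbb C_e[z]$. For $n=1$, omit all terms involving $z_j$.

($\Rightarrow$) Points 1 and 3 follow by integrating nonnegative functions. The matrix $M_d(y)$ contains $M_e(y)$ and is a sum of $r$ matrices of rank one, which gives Point 2.

($\Leftarrow$) Equip $\mathbb C_d[z]$ with the form $\langle p,q\rangle:=L_y(\bar pq)$, and let $V$ be its quotient by the null vectors. By Point 2, $\dim V=r$ and every class has a representative of degree at most $e\le d-1$. Point 1 for the ball constraints bounds $\|z_jp\|$ by a multiple of $\|p\|$ for $p\in\mathbb C_{d-1}[z]$. So $T_jp:=z_jp$, for such $p$, defines an operator on $V$.

Let $E:=\ker(T_i-c)$ with $c\in\mathbb C$, and let $j\ne i$. Take $p,q\in\mathbb C_e[z]$ with the class of $p$ in $E$. The polynomial $\phi:=(\bar z_i-\bar c)p$ satisfies $L_y(|\phi|^2)=\|(z_i-c)p\|^2=0$. By Point 3 and Cauchy–Schwarz, $L_y(\bar\phi q)=L_y(\bar\phi\,\bar z_jq)=0$, that is,

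$$
\langle p,(T_i-c)q\rangle=0,\qquad\langle T_jp,(T_i-c)q\rangle=0 .
$$

The first equation gives $E\subset\ker(T_i-c)^*$, with equality by dimension. The second then gives $T_jE\subset E$.

Consequently, any nonzero subspace invariant under all the $T_j$ contains a common eigenvector: intersect it successively with suitable eigenspaces of $T_1,\dots,T_n$. This vector is also an eigenvector of each $T_j^*$, so its orthogonal complement is invariant. By induction, $V$ has an orthonormal basis $u_1,\dots,u_r$ with $T_j^*u_l=\overline{a_j(l)}\,u_l$ for some points $a(l)\in\mathbb C^n$.

Induction on the degree gives $\langle u_l,p\rangle=p(a(l))\langle u_l,1\rangle$ for all $p\in\mathbb C_d[z]$. By Parseval's identity, $\mu:=\sum_lw_l\delta_{a(l)}$ with $w_l:=|\langle u_l,1\rangle|^2$ has moments $y$.

For any measure of this form with moments $y$, the matrix $A:=(a(l)^\alpha)_{l\le r,\,|\alpha|\le e}$ satisfies

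$$
M_e(g_iy)=A^H\operatorname{diag}\big(w_l\,g_i(a(l))\big)A,\qquad i=0,\dots,m .
$$

For $i=0$ the rank is $r$. Hence all $w_l$ are positive and $A$ is surjective, so the $a(l)$ are distinct. For $i\ge1$, Point 1 and the surjectivity of $A$ give $g_i(a(l))\ge0$. They also show that $\operatorname{rank}M_e(g_iy)$ counts the atoms where $g_i$ is nonzero. ∎

*Remark 3.2.* The proof in [11] takes the commutativity of the shifts as evident. It is so when $d_K\ge2$, which the later extraction results [12, 23] impose. The argument above does not presuppose commutativity and covers $d_K=1$ as well.

## 4. Conclusion

Convergence of the complex hierarchy follows from a pointwise matrix inequality and its average over the sphere. The sphere makes both the norm of the monomial vector and the mass of the kernel constant. We do not claim that the rate in Proposition 3.5 is optimal. Can tuned kernels, in the spirit of [9], improve it in the presence of inequality constraints?

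## Appendix A. Mass of the Kernel

This computation is used only in Proposition 3.5. Take $z=(1,0,\dots,0)$. The powers of $a_1$ are orthogonal on the unit sphere, and $\int_S|a_1|^{2j}da=j!\,(n-1)!/(n-1+j)!$ [19, Propositions 1.4.8 and 1.4.9]. Vandermonde's identity then gives

$$
4^NZ_N=\sum_{j=0}^N\binom Nj^2\frac{j!\,(n-1)!}{(n-1+j)!}
=\frac{\sum_j\binom Nj\binom{N+n-1}{N-j}}{\binom{N+n-1}{N}}
=\frac{\binom{2N+n-1}{N}}{\binom{N+n-1}{N}} .
$$

Hence

$$
\frac{Z_{N+1}}{Z_N}=\Big(1-\frac{n}{2(N+n)}\Big)\Big(1-\frac{n-1}{2(N+n)}\Big)\ge1-\frac n{N+n}.
$$

Multiplying $k$ consecutive ratios yields $Z_{N+k}/Z_N\ge1-kn/(N+n)$.
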